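# Learning High-Dimensional Polygonal Curves from Unordered Samples with Large Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a polygonal curve in $\mathbb R^d$ from random points on it, observed without time stamps and with Gaussian noise of large variance $\sigma^2$. Lo and Khoo showed that order $\sigma^6$ samples are necessary and that recovery from the third moment is locally well posed. We show that the moments up to order three determine *every* constant-speed curve with $m\ge4$ linearly independent edges, and we give a polynomial-time algorithm that finds it. The algorithm attains error $\varepsilon$ with $(\sigma^6+d\sigma^4)/\varepsilon^2$ samples, up to a polynomial in $m$ and a condition number. This is optimal in $\sigma$, $d$ and $\varepsilon$ simultaneously. Except on the two outermost edges at each end, the sampling density may be any unknown function that is bounded from below. With moments of order $2\ell+1$, the same algorithm learns randomly perturbed curves with up to $c_\ell d^\ell$ edges.

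## 1 Introduction

Many experiments observe a process only through unordered snapshots. Examples are images of a molecule in different conformations, or expression profiles of cells at different stages of development. A basic model for such data is a curve in a high-dimensional space, from which points are drawn at hidden times and then corrupted by noise. We consider polygonal curves, which are also the curves traced by ReLU generators with a scalar latent variable.

Our focus is on noise that is as large as the curve or larger. Proximity between samples then says little about proximity along the curve, but low-order moments can still be estimated. Lo and Khoo (2024) studied this problem for high-dimensional polygonal curves. They proved that order $\sigma^6$ samples are necessary and that the third moment determines the curve locally. They also proposed a non-convex fitting method, which they assessed numerically. This leaves two questions. Can two distant curves share their moments up to order three? And can the curve be found in polynomial time at the rate $\sigma^6$?

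For mixtures of point masses, tensor decomposition answers such questions. It does not apply directly to curves. Quadrature on $m$ edges writes the third moment as a sum of about $2m$ cubes in a space of dimension at most $m+1$. These terms are far from generic, and different quadrature rules give different decompositions.

We work instead with the operators that multiply by a coordinate and then project back to polynomials of low degree. For sufficiently independent point masses these operators commute. For a curve they do not, and their commutators are an explicit function of the edges (Proposition 4). The coefficients that appear are the off-diagonal entries of the inverse of a tridiagonal matrix, whatever the sampling density (Lemma 5). This lets us extract the edge directions from one linear system (Lemmas 6 and 7). The edges are found simultaneously, so errors do not compound along the curve.

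**Our contributions** We answer both questions for curves with at least four edges. In detail,

1) we prove global identifiability from moments up to order three, for all curves with linearly independent edges (Corollary 10),

2) we recover these curves in polynomial time, with a number of samples that is optimal in $\sigma$, $d$ and $\varepsilon$ (Corollary 11 and Theorem 15),

3) we allow an unknown nonparametric sampling density on all but four edges (Theorem 9),

4) and we extend the algorithm to randomly perturbed curves with any polynomial number of edges (Theorem 12).

We do not optimize the polynomial dependence on $m$ and the condition number. Curves with two or three edges are not covered.

### 1.1 Related work

**Curves and manifolds under noise** The closest work is that of Lo and Khoo (2024), to whom the exponent six in the lower bound is due. Principal curves (Hastie and Stuetzle, 1989; Kégl et al., 2000) summarize the noisy distribution rather than recover the generating curve. For general smooth manifolds, Gaussian noise forces logarithmic rates (Genovese et al., 2012).

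**Method of moments** Gaussian mixtures with independent means can be learned from third moments (Hsu and Kakade, 2013), using simultaneous diagonalization as in Jennrich's algorithm (Harshman, 1970). Higher moments handle polynomially many perturbed means (Bhaskara et al., 2014, 2019). We use the leave-one-out technique of these papers, and the spectral projection of Vempala and Wang (2004). Gravin et al. (2012) recover polytopes from linear recurrences among moments whose order grows with the number of vertices. We use a recurrence of this kind for the two outermost edges.

**Overcomplete tensors** Commutators of tensor slices go back to Strassen (1983). Koiran (2025) and Kothari et al. (2024) use commutators and exterior powers, respectively, to decompose generic overcomplete tensors. Splitting a space by the operators that preserve it is the idea of vector space decomposition, cf. Chandra et al. (2024).

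**Large-noise statistics** Moment matching is the standard source of lower bounds in this regime (Bandeira et al., 2020; Wu and Yang, 2020). Balanov et al. (2026a,b) treat general latent-variable models in terms of the moment order that identifies the parameter. They point out that the local and global orders can differ.

## 2 Moment Identities for Polygonal Curves

We first fix the model. The proofs are collected in Appendix A.

**Definition 1 (noisy polygonal curve).** Vertices $v_0,\dots,v_m\in\mathbb R^d$ with edge vectors $u_e=v_e-v_{e-1}$ define the curve
$$\tau(e-1+s)=v_{e-1}+su_e,\qquad s\in[0,1],\quad e=1,\dots,m.$$
A sample is $X=\tau(t)+\sigma\xi$, where $t\sim\nu$ and $\xi\sim N(0,I_d)$ are independent and $\nu$ has an unknown density on $[0,m]$. The instance has *uniform ends* if this density is constant on each of the edges $1,2,m-1,m$. It has *constant speed* if the density on edge $e$ is $\|u_e\|/\sum_h\|u_h\|$.

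Throughout, $m\ge4$ and $\sigma\ge1$ are known. Smaller noise can be increased artificially.

**Definition 2 (recovery).** Points $\hat v_0,\dots,\hat v_m$ *$\varepsilon$-recover* $\tau$ if $\|\hat v_i-v_i\|\le\varepsilon$ for all $i$, possibly after reversing their order.

By convexity, the curve through these points is then within Fréchet distance $\varepsilon$ of $\tau$, up to orientation.

Fix an integer $\ell\ge1$. Let $V\subset L^2(\nu)$ consist of the continuous functions on $[0,m]$ that are polynomials of degree at most $\ell$ on each edge. Its dimension is $\ell m+1$.

**Definition 3 (regularity).** An instance is *$(\ell,\kappa)$-regular* if the following hold.

- **(R1)** $\|v_i\|\le\kappa$ for all $i$, and the density of $\nu$ is at least $1/\kappa$.
- **(R2)** $\|\sum_i c_iv_i\|\ge\|c\|/\kappa$ whenever $\sum_ic_i=0$ and at most six $c_i$ are non-zero.
- **(R3)** Every $f\in V$ equals $p\circ\tau$ for a polynomial $p$ of degree at most $\ell$ whose coefficient vector has norm at most $\kappa\|f\|_\infty$.

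Note that $m\le\kappa$ and $d\ge4$. For $\ell=1$, conditions (R2) and (R3) just quantify the linear independence of the edges.

We write $x\lesssim y$ if $x\le(dκ)^Cy$ for a constant $C$ that depends only on $\ell$, and $x\approx y$ if $x\lesssim y\lesssim x$. A matrix is *well conditioned* if its non-zero singular values are $\approx1$. Two facts will be used repeatedly. By (R1), the supremum norm and the $L^2(\nu)$ norm of a piecewise polynomial of bounded degree are related by $\approx$. By (R2), edges with at most six endpoints in total are linearly independent and form a well-conditioned matrix.

Let $P$ be the orthogonal projection onto $V$. For $a\in\mathbb R^d$ define $M_a\colon V\to V$ by $M_af=P(\langle a,\tau\rangle f)$. For $f,g\in V$ define the bivector $\mathcal C(f,g)$, viewed as an alternating form, by
$$\mathcal C(f,g)(a,b)=\langle M_bf,M_ag\rangle-\langle M_af,M_bg\rangle.$$
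By (R3), these objects can be computed from the moments of $\tau(t)$ up to order $2\ell+1$.

Let $\lambda_e(f)$ be the coefficient of $s^\ell$ in $f$ on edge $e$. Let $\beta_e$ equal $0$ before edge $e$, $s^{\ell+1}$ on it, and $1$ after it. Put $S_{eh}=\langle(I-P)\beta_e,(I-P)\beta_h\rangle$. For the rest of this section the instance is $(\ell,\kappa)$-regular.

**Proposition 4.** *For all $f,g\in V$,*
$$\mathcal C(f,g)=\sum_{e\ne h}S_{eh}\,\lambda_e(f)\lambda_h(g)\;u_e\wedge u_h.$$

The matrix $S$ couples all pairs of edges, and its entries can be exponentially small. The next lemma replaces it by a local object.

**Lemma 5.** *There is a positive definite, well-conditioned, tridiagonal matrix $T$ such that $|T_{e,e+1}|\approx1$ for $e<m$, and $(T^{-1})_{eh}=S_{eh}$ for $e\ne h$.*

We now define some $m\times d$ matrices by listing their non-zero rows.

- $E_e$ has row $e$ equal to $u_e$.
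- $N$ has rows $1$ and $2$ equal to $T_{11}u_2$ and $-T_{21}u_1$.
- $N'$ has rows $m$ and $m-1$ equal to $T_{mm}u_{m-1}$ and $-T_{m-1,m}u_m$.

Their span $\mathcal Y$ has dimension $m+2$. The central step is that $\mathcal Y$ is, robustly, the solution space of a linear system derived from $\mathcal C$.

**Lemma 6.** *For every $y\in\mathbb R^{m\times d}$ with rows $y_e$,*
$$\max_h\Big\|u_h\wedge\sum_eS_{eh}\,u_e\wedge y_e\Big\|\approx\operatorname{dist}(y,\mathcal Y).$$

The solutions $N$ and $N'$ tie together the two edges at either end. We therefore partition the edges into the *blocks* $\{1,2\}$, $\{m-1,m\}$, and $\{e\}$ for $3\le e\le m-2$. For a block $B$, let $\Pi_B$ be the coordinate projection of $\mathbb R^m$ onto $B$, and let $U_B=\operatorname{span}\{u_e:e\in B\}$.

**Lemma 7.** *Each $\Pi_B$ maps $\mathcal Y$ into itself. Conversely, every $D\in\mathbb R^{m\times m}$ satisfies*
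$$\operatorname{dist}\big(D,\operatorname{span}_B\{\Pi_B\}\big)\lesssim\max_{y\in\mathcal Y,\ \|y\|\le1}\operatorname{dist}(Dy,\mathcal Y).$$

## 3 Curve Recovery under Gaussian Noise

The results so far locate the blocks. To separate the two edges of an end block, we use that the density is constant on each of them.

**Lemma 8.** *Let $p,q$ be a well-conditioned basis of the linear forms on $\mathbb R^2$, let $w_1,w_2\approx1$, and put*
$$\mu_j=w_2p^j+w_1\sum_{i=0}^jp^iq^{j-i}.$$
*Then $p$ and $q$ are obtained from $\mu_1,\mu_2,\mu_3$ by a constant number of sums, products and well-conditioned linear systems.*

The algorithm is as follows. Every kernel below has known dimension and is computed by a truncated singular value decomposition.

1. Estimate the moments of $\tau(t)$ up to order $2\ell+1$. Compute an orthonormal basis of $V$, the operators $M_a$, and $\mathcal C$.
2. Compute the orthogonal complement $\Lambda\subset V$ of $\{f:\mathcal C(f,\cdot)=0\}$. With $\mathbf e_1,\dots,\mathbf e_d$ the standard basis, compute
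$$\mathcal K=\Big\{F\in\Lambda^d:\ \sum_k\mathcal C(F_k,g)\wedge\mathbf e_k=0\text{ for all }g\in V\Big\}.$$
3. Compute the operators on $\Lambda$ that preserve $\mathcal K$. Take the spectral projections of a random one.
4. From these projections and the $M_a$, compute the affine hull of each block.
5. Intersect the hulls to obtain $v_2,\dots,v_{m-2}$ in order.
6. Isolate the moments of each end block and apply Lemma 8.

**Theorem 9.** *For every $\ell\ge1$ there is a constant $C$ such that the following holds for all $\varepsilon\in(0,1)$. Given $\kappa$ and*
$$n\ge(d\kappa)^C\,\sigma^{4\ell+2}/\varepsilon^2$$
*samples of an $(\ell,\kappa)$-regular instance, the algorithm runs in time polynomial in $n$. With probability at least $0.95$ it finds $v_2,\dots,v_{m-2}$ to within $\varepsilon$, in order up to reversal. If the instance has uniform ends, then on the same event it $\varepsilon$-recovers $\tau$.*

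Any method based on boundedly many moments needs an assumption at the ends. Otherwise one can lengthen the first edge slightly and restore those moments by a small polynomial correction of its density.

The case $\ell=1$ answers the two questions of the introduction.

**Corollary 10.** *Consider curves with at most $m$ edges and a positive constant density on each edge. If such a curve has $m\ge4$ linearly independent edges, then no other such curve, apart from its reversal, has the same moments up to order three.*

**Corollary 11.** *Suppose that (R1) holds, that the ends are uniform, and that the $m$-th singular value of $(u_1,\dots,u_m)$ is at least $1/\kappa$. Then $\tau$ can be $\varepsilon$-recovered in polynomial time, with probability at least $0.9$, from $\kappa^{O(1)}(\sigma^6+d\sigma^4)/\varepsilon^2$ samples.*

For larger $\ell$, regular curves may have many more edges than dimensions. In fact, a small perturbation makes any curve of suitable size regular.

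**Theorem 12.** *For every $\ell$ there are $c_\ell,C_\ell>0$ with the following property. Let $4\le m\le c_\ell d^\ell$ and $\rho,\delta\in(0,1)$. Let $v_i=\bar v_i+\rho g_i$, where $\|\bar v_i\|\le1$ and the $g_i$ are independent standard Gaussian vectors. With probability at least $1-\delta$, the constant-speed instance is $(\ell,\kappa)$-regular for $\kappa=(d/(\rho\delta))^{C_\ell}$.*

## 4 Sample Lower Bounds for Polygonal Curves

Our lower bounds hold for all estimators, and already for constant speed. They rest on a standard moment comparison, cf. Bandeira et al. (2020). Here $W_1$ denotes the Wasserstein distance.

**Lemma 13.** *Let $\mu,\mu'$ be distributions on a ball of radius $R$ with equal moments up to order $k\ge1$. For $\sigma\ge1$, the Kullback–Leibler divergence between their convolutions with $N(0,\sigma^2I)$ is at most $C_R\,W_1(\mu,\mu')^2/\sigma^{2k+2}$.*

**Theorem 14.** *Let $k\ge1$ and $(m+1)d\ge\binom{d+k}{k}$. For almost every constant-speed curve there is $c>0$ such that the following holds for all $\sigma\ge1$ and $\varepsilon\le c$. There is a second constant-speed curve, with vertices within $\varepsilon/c$ of the first, such that any estimator that $\varepsilon$-recovers each of the two with probability $2/3$ needs $c\,\sigma^{2k+2}/\varepsilon^2$ samples.*

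For $\ell\ge2$ and $d^{\ell-1}\le m\le c_\ell d^\ell$, this applies with $k=\ell$. The optimal exponent of $\sigma$ then lies between $2\ell+2$ and $4\ell+2$, and we leave this gap open. For independent edges the bounds match.

**Theorem 15.** *For every $m\ge4$ there are $\kappa,c>0$ such that the following holds for all $d\ge m$, $\sigma\ge1$ and $\varepsilon\le c$. Any estimator that $\varepsilon$-recovers every constant-speed instance of Corollary 11 with probability $2/3$ needs $c(\sigma^6+d\sigma^4)/\varepsilon^2$ samples.*

## References

- Balanov, A., Bendory, T., and Edidin, D. (2026a). The generalized method of moments is (almost) statistically efficient in low-SNR Gaussian latent-variable models. arXiv:2605.30095.
- Balanov, A., Bendory, T., and Edidin, D. (2026b). Sample complexity of weak-signal latent-variable models. arXiv:2610.24770.
- Bandeira, A., Niles-Weed, J., and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.*
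- Bhaskara, A., Charikar, M., Moitra, A., and Vijayaraghavan, A. (2014). Smoothed analysis of tensor decompositions. *STOC*.
- Bhaskara, A., Chen, A., Perreault, A., and Vijayaraghavan, A. (2019). Smoothed analysis in unsupervised learning via decoupling. *FOCS*.
- Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*
- Chandra, P., Garg, A., Kayal, N., Mittal, K., and Sinha, T. (2024). Learning arithmetic formulas in the presence of noise. *ITCS*.
- Genovese, C., Perone-Pacifico, M., Verdinelli, I., and Wasserman, L. (2012). Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.*
- Gravin, N., Lasserre, J., Pasechnik, D., and Robins, S. (2012). The inverse moment problem for convex polytopes. *Discrete Comput. Geom.*
- Harshman, R. (1970). Foundations of the PARAFAC procedure. *UCLA Working Papers in Phonetics*.
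- Hastie, T. and Stuetzle, W. (1989). Principal curves. *JASA*.
- Hsu, D. and Kakade, S. (2013). Learning mixtures of spherical Gaussians. *ITCS*.
- Kégl, B., Krzyżak, A., Linder, T., and Zeger, K. (2000). Learning and design of principal curves. *IEEE TPAMI*.
- Koiran, P. (2025). An efficient uniqueness theorem for overcomplete tensor decomposition. *SODA*.
- Kothari, P., Moitra, A., and Wein, A. (2024). Overcomplete tensor decomposition via Koszul–Young flattenings. Preprint.
- Lo, P. and Khoo, Y. (2024). Method of moments for estimation of noisy curves. arXiv:2410.23220.
- Stewart, G. W. and Sun, J. (1990). *Matrix Perturbation Theory*.
- Strassen, V. (1983). Rank and optimal computation of generic tensors. *Linear Algebra Appl.*
- Szegő, G. (1939). *Orthogonal Polynomials*.
- Vempala, S. and Wang, G. (2004). A spectral algorithm for learning mixture models. *JCSS*.
- Vershynin, R. (2018). *High-Dimensional Probability*.
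- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*

## A Omitted proofs

**Proof of Proposition 4.** Write $\tau_a=\langle a,\tau\rangle$. The function $\tau_af-\sum_e\langle a,u_e\rangle\lambda_e(f)\beta_e$ is continuous and has degree at most $\ell$ on each edge, so it lies in $V$. Hence
$$\langle M_af,M_bg\rangle=\int\tau_a\tau_bfg\,d\nu-\sum_{e,h}S_{eh}\langle a,u_e\rangle\langle b,u_h\rangle\lambda_e(f)\lambda_h(g).$$
Exchange $a$ and $b$ and subtract. The integral cancels, and so do the terms with $e=h$. ∎

**Proof of Lemma 5.** Let $\nu_e$ be the restriction of $\nu$ to edge $e$, in the coordinate $s\in[0,1]$. Let $\pi_e$ and $\tilde\pi_e$ be its monic orthogonal polynomials of degrees $\ell+1$ and $\ell$. Their zeros lie in $(0,1)$.

If $z$ is a zero of either polynomial and $q$ is the quotient by $s-z$, orthogonality gives $z=\int sq^2d\nu_e/\int q^2d\nu_e$. By (R1), $z\gtrsim1$, and likewise $1-z\gtrsim1$. So both polynomials have absolute value $\approx1$ at $0$ and at $1$, and both have norm $\approx1$.

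Let $K_e$ be the reproducing kernel of the polynomials of degree at most $\ell$ in $L^2(\nu_e)$. The Christoffel–Darboux formula (Szegő, 1939) states that
$$K_e(x,y)=\frac{\pi_e(x)\tilde\pi_e(y)-\tilde\pi_e(x)\pi_e(y)}{\|\tilde\pi_e\|^2(x-y)}.$$
Therefore
$$\theta_e:=-\frac{K_e(0,1)}{\pi_e(0)\pi_e(1)}=\frac1{\|\tilde\pi_e\|^2}\left(\frac{\tilde\pi_e(1)}{\pi_e(1)}-\frac{\tilde\pi_e(0)}{\pi_e(0)}\right).$$
The first ratio is positive and the second is negative, so $\theta_e\approx1$. Put $\Theta=\operatorname{diag}(\theta_e)$.

For a piecewise polynomial $f$, let $Jf=(f(i-)-f(i+))_{i=1}^{m-1}$ be its vector of jumps. Let $J_0$ be the restriction of $J$ to the space $\tilde V$ of all, possibly discontinuous, piecewise polynomials of degree at most $\ell$. Then $V=\ker J_0$ and $\|J_0\|\lesssim1$, and step functions give a right inverse of norm $\lesssim1$. So $G=J_0J_0^*$ is positive definite and well conditioned.

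The $i$-th jump is represented in $\tilde V$ by $K_i(\cdot,1)-K_{i+1}(\cdot,0)$, where each kernel is supported on its own edge. Thus $G$ is tridiagonal, with $G_{e-1,e}=-K_e(0,1)$.

Extend $\pi_e$ by zero, so that $\pi_e\perp\tilde V$. Let $\Gamma$ be the $(m-1)\times m$ matrix with columns $J\pi_e$. Its non-zero entries are $\Gamma_{e,e}=\pi_e(1)$ and $\Gamma_{e-1,e}=-\pi_e(0)$.

The function $\pi_e-J_0^*G^{-1}J\pi_e$ has no jumps and is orthogonal to $V$. It has the same coefficients of degree $\ell+1$ as $\beta_e$, so it equals $(I-P)\beta_e$. Consequently
$$S_{eh}=(\Gamma^\top G^{-1}\Gamma)_{eh}\qquad\text{for }e\ne h.$$

By the choice of $\theta_e$, the matrix $H=G+\Gamma\Theta\Gamma^\top$ is diagonal. Its diagonal entries are $\approx1$. Define the tridiagonal matrix
$$T=\Theta-\Theta\Gamma^\top H^{-1}\Gamma\Theta.$$
The Woodbury identity gives $T^{-1}=\Theta^{-1}+\Gamma^\top G^{-1}\Gamma$. This matrix is positive definite and well conditioned, and it agrees with $S$ off the diagonal. Finally,
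$$|T_{e,e+1}|=\theta_e\theta_{e+1}\,|\pi_e(1)\pi_{e+1}(0)|/H_{ee}\approx1.\qquad∎$$

**Proof of Lemma 6.** Put $\omega_e=u_e\wedge y_e$ and $Z_h=\sum_e(T^{-1})_{he}\omega_e$. Since $u_h\wedge\omega_h=0$, Lemma 5 shows that the left-hand side equals $\eta:=\max_h\|u_h\wedge Z_h\|$.

For $y=E_e$ we have $Z=0$. For $y=N$ we have $Z=(u_1\wedge u_2,0,\dots,0)$, and $N'$ is symmetric. So $\eta$ vanishes on $\mathcal Y$, which gives $\eta\lesssim\operatorname{dist}(y,\mathcal Y)$.

For the converse, let $\equiv$ denote equality up to an error $\lesssim\eta$, and let *near* mean within distance $\lesssim\eta$. From $u_e\wedge Z_e\equiv0$ we get $Z_e\equiv u_e\wedge z_e$ for some vector $z_e$. From $\omega=TZ$ and $u_e\wedge\omega_e=0$ we get
$$u_e\wedge\big(T_{e,e-1}Z_{e-1}+T_{e,e+1}Z_{e+1}\big)\equiv0,\tag{I}$$
where terms with an index outside $\{1,\dots,m\}$ are omitted. For $2\le e\le m-1$, wedging (I) with $u_{e+1}$ or with $u_{e-1}$ gives
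$$u_e\wedge u_{e+1}\wedge Z_{e-1}\equiv0,\qquad u_{e-1}\wedge u_e\wedge Z_{e+1}\equiv0.\tag{II}$$
For $e=1$ and $e=m$, (I) gives
$$u_1\wedge Z_2\equiv0,\qquad u_m\wedge Z_{m-1}\equiv0.\tag{III}$$

Recall that $\|x_1\wedge\dots\wedge x_j\wedge z\|=\|x_1\wedge\dots\wedge x_j\|\cdot\operatorname{dist}(z,\operatorname{span}\{x_i\})$. Fix $2\le e\le m-1$. By (II) and (III), $z_e$ is near both
$$\operatorname{span}\{u_h:e-2\le h\le e\}\quad\text{and}\quad\operatorname{span}\{u_h:e\le h\le e+2\}.$$
These edges have at most six endpoints. So (R2) implies that $z_e$ is near $\operatorname{span}\{u_e\}$, that is, $Z_e\equiv0$. No induction on $e$ is involved, so the error bound is uniform.

Since $m\ge4$, we have in particular $Z_3\equiv0$. Now (I) for $e=2$ gives $u_2\wedge Z_1\equiv0$, whence $Z_1\equiv c\,u_1\wedge u_2$ for a scalar $c$. Symmetrically, $Z_m\equiv c'\,u_m\wedge u_{m-1}$. Applying $T$, we find that $\tilde y=y-cN-c'N'$ satisfies $u_e\wedge\tilde y_e\equiv0$ for all $e$. So $\tilde y$ is near the span of the $E_e$. ∎

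**Proof of Lemma 7.** Each generator of $\mathcal Y$ is supported on one block, which proves the first claim. Let $\eta$ be the maximum in the second claim.

Let $h\in B$ and $e\notin B$. Row $h$ of $DE_e$ is $D_{he}u_e$, while row $h$ of any element of $\mathcal Y$ lies in $U_B$. By (R2), $\operatorname{dist}(u_e,U_B)\gtrsim1$. Hence $|D_{he}|\lesssim\eta$.

For the block $\{1,2\}$, let $u_1^*,u_2^*\in U_{\{1,2\}}$ be the basis dual to $u_1,u_2$. The functional
$$\chi(y)=T_{21}\langle u_2^*,y_1\rangle+T_{11}\langle u_1^*,y_2\rangle$$
has norm $\lesssim1$ and vanishes on $\mathcal Y$. We compute
$$\chi(DE_1)=T_{11}D_{21},\qquad\chi(DE_2)=T_{21}D_{12},\qquad\chi(DN)=T_{11}T_{21}(D_{11}-D_{22}).$$
By Lemma 5, $T_{11}\approx1$ and $|T_{21}|\approx1$. So $|D_{21}|$, $|D_{12}|$ and $|D_{11}-D_{22}|$ are all $\lesssim\eta$. The last block is symmetric. ∎

**Proof of Lemma 8.** Put $W=w_1+w_2$ and $b=p+q$. Expanding shows that
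$$\mu_2=b\mu_1-Wpq,\qquad\mu_3=b\mu_2-pq\,\mu_1.$$
Eliminating $pq$ gives
$$\mu_3=L_1\mu_2-L_2\mu_1^2,\qquad\text{where }L_2=b/W,\quad L_1=WL_2+\mu_1/W.$$

We treat the first equation as a linear system for the linear forms $L_1,L_2$. Choose orthonormal coordinates $(x,y)$ with $\mu_1=\|\mu_1\|x$. Comparing the coefficients of $y^3,xy^2,x^2y,x^3$ gives a triangular $4\times4$ system with diagonal entries $\mu_2(0,1)$ and $-\|\mu_1\|^2$, each twice. Their absolute values are $\approx1$, because $\mu_2\ge w_1(p^2+q^2)/2$ and $\mu_1=Wp+w_1q$. So the system is well conditioned.

The pair $(L_2,\mu_1)$ has determinant $-w_2/W$ with respect to $(p,q)$. Expanding $L_1$ in this pair yields $W$. We then know
$$b=WL_2,\qquad pq=(b\mu_1-\mu_2)/W,\qquad q':=Wb-\mu_1=w_2q.$$
Dividing $pq$ by $q'$ is a well-conditioned linear system with solution $p'=p/w_2$. Expanding $b=w_2p'+q'/w_2$ in the basis $(p',q')$ yields $w_2$, and with it $p$ and $q$. ∎

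**Proof of Theorem 9.** Call an operation *stable* if it takes polynomial time and has the following property for some $\eta_0\gtrsim1$: an input error $\eta\le\eta_0$ gives an output within $\lesssim\eta$ of a valid exact output. Any orthonormal basis of a requested subspace counts as valid. A constant number of rounds, each consisting of polynomially many parallel stable operations, is again stable. The following operations are stable on inputs of dimension and norm $\lesssim1$.

- **(S1)** Sums and products of a constant number of matrices or tensors, and deciding whether a number is $0$ or exceeds a known bound $\gtrsim1$.
- **(S2)** For a well-conditioned matrix of known rank: its pseudoinverse, orthonormal bases of its kernel and range, and its inverse square root if it is positive definite. This is standard perturbation theory (Stewart and Sun, 1990).
- **(S3)** Finding non-zero projections $Q_1,\dots,Q_r$ from an orthonormal basis of their span, provided that $\sum_iQ_i=I$, that $Q_iQ_j=0$ for $i\ne j$, and that $\|Q_i\|\lesssim1$. This succeeds with probability $0.99$.

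To justify (S3), take a standard Gaussian combination $D=\sum_i\zeta_iQ_i$ of the basis. The functional $\zeta_i-\zeta_j$ has value $1$ at $Q_i$, so its standard deviation is at least $1/\|Q_i\|_F$. With probability $0.99$, all gaps are therefore $\gtrsim1$ and $\|D\|\lesssim1$. The resolvent is $\sum_iQ_i/(z-\zeta_i)$. Hence the perturbed eigenvalues lie within $\lesssim\eta$ of the $\zeta_i$. Integrating the resolvent around each cluster shows that its spectral projection is within $\lesssim\eta$ of $Q_i$.

We now show that each step is correct on exact moments and consists of a constant number of such rounds.

*Step 1.* By (R1) and (R3), the Gram matrix of the monomials of degree at most $\ell$ has rank $\ell m+1$ and is well conditioned. By (S2) we obtain polynomials of norm $\lesssim1$ that restrict to an orthonormal basis of $V$. The $M_a$ and $\mathcal C$ follow by (S1).

*Step 2.* The map $\lambda=(\lambda_e)_e\colon V\to\mathbb R^m$ is onto and well conditioned, as the functions equal to $0$, $s^\ell$ and $1$ before, on and after an edge show. For $F\in V^d$ put $y_e=(\lambda_e(F_k))_k$. Proposition 4 gives
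$$\sum_k\mathcal C(F_k,g)\wedge\mathbf e_k=-\sum_h\lambda_h(g)\;u_h\wedge\sum_eS_{eh}\,u_e\wedge y_e.\tag{IV}$$
By Lemma 6, this linear function of $g$ has norm $\approx\operatorname{dist}(y,\mathcal Y)$.

Take $F_k=x_kf$, where $f\in V$ and $x\perp U_B$ is a unit vector. We obtain $|\lambda_e(f)|\lesssim\|\mathcal C(f,\cdot)\|$ for $e\in B$. Together with Proposition 4, this gives $\|\mathcal C(f,\cdot)\|\approx\|\lambda(f)\|$. So $\Lambda=(\ker\lambda)^\perp$ has dimension $m$ and is found by (S2).

Let $A$ be the matrix of $\lambda|_\Lambda$ in the chosen basis. It is unknown, but invertible and well conditioned. By (IV) and Lemma 6, $\mathcal K=A^{-1}\mathcal Y$ is the $(m+2)$-dimensional kernel of a well-conditioned map.

*Step 3.* By Lemma 7, the linear condition $D\mathcal K\subseteq\mathcal K$ is well conditioned, and its solutions are spanned by the $m-2$ projections $Q_B=A^{-1}\Pi_BA$. We find them by (S2) and (S3). The trace of $Q_B$ gives $|B|$.

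*Step 4.* Stack the $m\times d$ matrices $Q_BF$, where $F$ runs through an orthonormal basis of $\mathcal K$. All rows lie in $U_B$. Each $u_e$ with $e\in B$ is a combination of the rows with coefficients $\lesssim1$, because $A^{-1}E_e\in\mathcal K$. So (S2) gives $U_B$.

For $a\perp U_B$, the function $\langle a,\tau\rangle$ has a constant value $c_B(a)$ on the block. Take a unit vector $f$ in the range of $Q_B$. Then $\langle a,u_e\rangle\lambda_e(f)=0$ for all $e$, so $\langle a,\tau\rangle f$ lies in $V$ and equals $M_af$. Hence $\lambda_e(M_af)=c_B(a)\lambda_e(f)$ for $e\in B$. With $P_\Lambda$ the orthogonal projection onto $\Lambda$, this gives
$$c_B(a)=\langle Q_BP_\Lambda M_af,\,f\rangle.$$
The space $U_B$ and the functional $c_B$ determine the affine hull of the block.

*Step 5.* Two blocks have at most six vertices together. By (R2), finding the closest points of their hulls is a well-conditioned least squares problem. Consecutive hulls meet exactly in the shared vertex. All other pairs have distance at least $1/(2\kappa)$, again by (R2). So we obtain the order of the blocks up to reversal, and $v_2,\dots,v_{m-2}$.

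*Step 6.* Assume uniform ends. By symmetry it suffices to treat $B=\{1,2\}$. Let $V_B$ be the $2\ell$-dimensional space of those $f\in V$ that vanish on $[2,m]$. Its elements satisfy
$$f(t)=0\ \text{ for }t\in[2,m-2]\cap\tfrac1\ell\mathbb Z,\qquad M_af=c_B(a)f\ \text{ for }a\perp U_B.\tag{V}$$
We can set up this system, since $\tau$ is now known on $[2,m-2]$. We claim that it is well conditioned with kernel $V_B$.

Let $f\perp V_B$ be a unit vector with residual $\eta\le1$ in (V). Interpolation gives $|f|\lesssim\eta$ on $[2,m-2]$. By (R2), there is $a\perp U_B$ with $\|a\|\lesssim1$ such that $\alpha=\langle a,\tau\rangle-c_B(a)$ equals $1$ at each of $m-2,m-1,m$ that differs from $2$. Then $\alpha=0$ on $[0,2]$, and $\alpha\ge s$ on each of the last two edges. Moreover,
$$\Big|\int\alpha f^2d\nu\Big|=|\langle M_af-c_B(a)f,f\rangle|\lesssim\eta.$$
So $|f|\lesssim\sqrt\eta$ on all of $[2,m]$. Comparing $f$ with $(f-f(2))\mathbf 1_{[0,2]}\in V_B$ gives $1=\operatorname{dist}(f,V_B)\lesssim\sqrt\eta$. Thus $\eta\gtrsim1$, which proves the claim.

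The orthogonal projection of $\langle a,\tau-v_2\rangle$ onto $V_B$ is $\langle a,\tau-v_2\rangle\mathbf 1_{[0,2]}$. Using moments of order at most $\ell+2\le2\ell+1$, we therefore obtain the forms
$$\mu_j(a)=(j+1)\int_0^2\langle a,\tau-v_2\rangle^j\,d\nu,\qquad a\in U_B,\quad j=1,2,3.$$
These are the forms of Lemma 8, with $p(a)=\langle a,v_1-v_2\rangle$, $q(a)=\langle a,v_0-v_2\rangle$, and $w_e$ the mass of edge $e$. This yields $v_1$ and $v_0$.

*Sampling error.* By stability, it suffices to know the moments to an accuracy $\eta\approx\varepsilon$. Let $\mathrm{He}_j$ be the monic Hermite polynomials, and let $\gamma$ be a multi-index with $|\gamma|\le2\ell+1$. The statistic $\prod_i\sigma^{\gamma_i}\mathrm{He}_{\gamma_i}(X_i/\sigma)$ has mean $\mathbb E\,\tau(t)^\gamma$ and second moment $\lesssim\sigma^{4\ell+2}$. By Chebyshev's inequality and a union bound, the stated number of samples gives accuracy $\eta$ for all $\gamma$ with probability $0.99$. The only other random event is the single use of (S3). ∎

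**Proof of Corollary 10.** The covariance of $\tau(t)$ has the span of the edges as its range. So a second curve with the same moments also has $m$ independent edges, and both instances are $(1,\kappa)$-regular for some $\kappa$. Run the algorithm on their common exact moments. For each of the two curves, the output equals its vertex sequence up to reversal with probability at least $0.99$. Hence the sequences agree up to reversal. ∎

**Proof of Corollary 11.** Let $\Sigma$ be the covariance of $\tau(t)$. For a unit vector $a$ in the span of the edges,
$$a^\top\Sigma a\ge\sum_e\frac{\langle a,u_e\rangle^2}{12\kappa}\ge\frac1{12\kappa^3}.$$
The sample $X$ is sub-Gaussian with parameter $O(\kappa\sigma)$. With probability $0.99$, the first half of $n\ge d$ samples therefore estimates its mean, and its covariance $\Sigma+\sigma^2I$ in operator norm, to within $O(\kappa^2\sigma^2\sqrt{d/n})$ (Vershynin, 2018, Section 4.7).

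Let $\hat x$ be the empirical mean and $\hat U$ the top $m$-dimensional eigenspace. By the Davis–Kahan theorem, every vertex is within $\kappa^{O(1)}\sigma^2\sqrt{d/n}$ of $\hat x+\hat U$. For the stated $n$, this is at most $\varepsilon/2$, and the projected edges have least singular value at least $1/(2\kappa)$.

Project the remaining samples onto $\hat U$. They are exact samples of the projected curve, with the same $\nu$ and $\sigma$. This instance is $(1,\kappa^{O(1)})$-regular in dimension $m\le\kappa$. By Theorem 9, it is $\varepsilon/2$-recovered from $\kappa^{O(1)}\sigma^6/\varepsilon^2$ samples. Add the component of $\hat x$ orthogonal to $\hat U$ to each estimated vertex. ∎

**Proof of Theorem 12.** Put $r=\lfloor(d-2)/(\ell+1)\rfloor$. For small $c_\ell$, the assumption $4\le m\le c_\ell d^\ell$ implies $d\ge5$ and $\binom{r+\ell-1}{\ell}>\ell m+1$. Let $\eta=(\delta/d)^C$ for a large constant $C$ depending on $\ell$.

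The affine hull of at most five vertices lies in a hyperplane. Any other vertex therefore has distance at least $\rho\eta$ from it, except with probability $\eta$. A union bound gives (R2), and in particular a lower bound on the edge lengths. Markov's inequality bounds the norms of the vertices. Together these give (R1).

For (R3), identify a homogeneous polynomial $p$ of degree $\ell$ with a symmetric tensor. The Bernstein coefficients of $p\circ\tau$ on edge $h$ are
$$\big\langle p,\ v_{h-1}^{\otimes(\ell-i)}\otimes v_h^{\otimes i}\big\rangle,\qquad i=0,\dots,\ell.$$
Adjacent edges share one coefficient, so there are $\ell m+1$ in total.

Fix an edge $e$ and condition on all vertices except $v_{e-1},v_e$. Choose mutually orthogonal $r$-dimensional subspaces $H_0,\dots,H_\ell$ that are orthogonal to $v_{e-2}$ and $v_{e+1}$, where these exist. By the dimension bound, there is a unit symmetric tensor $p_j$ over $H_j$ for which all coefficients involving neither $v_{e-1}$ nor $v_e$ vanish. Every other coefficient that does not belong to edge $e$ contains a factor $v_{e-2}$ or $v_{e+1}$, so it vanishes as well.

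Let $R_j\in\mathbb R^{\ell+1}$ list the coefficients of $p_j$ on edge $e$. The $R_j$ are independent, since the $H_j$ are orthogonal. For a fixed unit vector $z$, the quantity $\langle z,R_j\rangle$ is a polynomial of degree $\ell$ in Gaussian variables. Its Hermite component of degree $\ell$ has squared norm
$$\rho^{2\ell}\sum_iz_i^2\,i!\,(\ell-i)!\ \ge\ \rho^{2\ell}.$$
Carbery and Wright (2001) show that every non-zero Gaussian polynomial $Y$ of degree at most $\ell$ satisfies $\Pr[|Y|\le\eta(\mathbb EY^2)^{1/2}]=O(\ell\eta^{1/\ell})$. We apply this conditionally on the other rows, with $z$ orthogonal to them.

Except with probability $O(m\ell^2\eta^{1/\ell})$, on every edge each $R_j$ has distance at least $\eta\rho^\ell$ from the span of the other rows. The matrix with rows $R_j$ then has an inverse of norm at most $\sqrt{\ell+1}/(\eta\rho^\ell)$. So we can prescribe the coefficients of any one edge, with all others zero, by a polynomial of polynomially bounded norm.

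The Bernstein coefficients of $f\in V$ are $O_\ell(\|f\|_\infty)$. Assign each shared coefficient to one of its two edges and sum the corresponding polynomials. This proves (R3). ∎

**Proof of Lemma 13.** Translate so that $Y\sim\mu$ and $Y'\sim\mu'$ have mean zero. Their norms are then at most $2R$. Relative to $N(0,\sigma^2I)$, the first convolution has density
$$L(x)=\mathbb E\exp\big(\langle x,Y\rangle/\sigma^2-\|Y\|^2/(2\sigma^2)\big),$$
and $L\ge e^{-2R^2}$ by Jensen's inequality. Define $L'$ likewise. Gaussian integration and the exponential series give
$$\int(L-L')^2\,dN(0,\sigma^2I)=\sum_{j\ge0}\frac{\|\mathbb EY^{\otimes j}-\mathbb EY'^{\otimes j}\|^2}{j!\,\sigma^{2j}}.$$
The terms with $j\le k$ vanish. In the others, the norm is at most $j(2R)^{j-1}W_1(\mu,\mu')$. This bounds the $\chi^2$ divergence, which dominates the Kullback–Leibler divergence. ∎

**Proof of Theorem 14.** Consider the map from the vertices to the constant-speed moments of orders $1,\dots,k$. It is real analytic where all edges are non-zero, so its rank is locally constant outside a null set. It has $\binom{d+k}{k}-1<(m+1)d$ coordinates. By the constant rank theorem, almost every curve lies on a smooth arc $(\tau_x)$ of curves with the same moments, with non-zero velocity at $x=0$. We may also assume $v_0\ne v_m$.

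The vertices and edge masses are smooth in $x$, so the noiseless distributions of $\tau_x$ and $\tau_0$ have $W_1$ distance $O(|x|)$. Take $x=C\varepsilon$, with $C$ large depending on $\tau_0$. For small $\varepsilon$, no output $\varepsilon$-recovers both curves. An estimator that succeeds on both therefore forces total variation distance at least $1/3$ between the laws of the $n$ samples. Pinsker's inequality and Lemma 13 give $n\varepsilon^2/\sigma^{2k+2}=\Omega(1)$. ∎

**Proof of Theorem 15.** Since $(m+1)m\ge\binom{m+2}2$, Theorem 14 applies in $\mathbb R^m$ with $k=2$. Fix a curve $\tau$ with independent edges for which it holds, and translate it to have mean zero. Choose $\kappa$ so that all sufficiently close curves, in any ambient dimension, satisfy the assumptions of Corollary 11. Embedding $\mathbb R^m$ into $\mathbb R^d$ only adds independent noise coordinates. This gives $n=\Omega(\sigma^6/\varepsilon^2)$, which proves the claim when $d-m$ is below any fixed constant.

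Otherwise, take $e^{\Omega(d-m)}$ unit vectors $z\perp\mathbb R^m$ at mutual distance at least $1/2$. The mean lies in the interior of the simplex spanned by the vertices, so $v_0\ne0$. Let $\tau_z$ be the rotation of $\tau$ by the angle $\phi=C\varepsilon$ that turns $v_0$ towards $z$ in the plane they span.

The first vertices of these curves have mutual distance at least $\|v_0\|\sin(\phi)/2$. For large $C$ and small $\varepsilon$, no output $\varepsilon$-recovers two of them, in either orientation. All of them have constant speed and mean zero, and their pairwise $W_1$ distances are $O(\varepsilon)$. By Lemma 13 with $k=1$, the pairwise divergences are $O(\varepsilon^2/\sigma^4)$. Fano's inequality gives $n=\Omega((d-m)\sigma^4/\varepsilon^2)$. All constants depend only on $m$, so the two bounds together prove the theorem. ∎
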